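# The value of the Terwilliger algebra bound for binary codes of large minimum distance

Claude

*Autonomous unpublished manuscript*

**Abstract**— Schrijver's semidefinite bound $S(n,d)$ on the size of a binary code never exceeds the Delsarte bound $D(n,d)$. We locate the parameters with $0\le n-2d=O(\sqrt n)$ for which it is asymptotically smaller. Let $h_k$ be the largest zero of the $k$th Hermite polynomial, let $w_1=n^{1/3}$, and let $w_k=(h_k-h_{\lceil k/2\rceil})^{-1/2}n^{1/4}$ for $k\ge2$. Then $S/D\to1$, except when $n-2d$ lies in a window that begins within $O(1)$ of some $h_k\sqrt n$ and has length $(1+o(1))w_k$.

On all but an arbitrarily small final fraction of this window, $S$ has order $n^k$, while $D$ climbs to order $w_kn^k$. Hence $S$ jumps by a factor of order $w_k$ at the end of each window, and the largest value of $D/S$ in this range has order $n^{1/3}$. The main step is a construction of feasible solutions of the semidefinite program.

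**Index Terms**— binary codes, Delsarte bound, Hermite polynomials, quadrature, semidefinite programming, Terwilliger algebra.

## I. DESCRIPTION OF THE RESULTS

Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$. Schrijver [11] bounded $A(n,d)$ by a semidefinite program in the Terwilliger algebra of the Hamming cube. His table shows an irregular gain over the Delsarte bound: some entries improve by a fraction of a percent, others by fifteen percent.

We ask at which parameters the gain is concentrated, and how large it can be. We answer this for $0\le n-2d=O(\sqrt n)$, where both bounds are polynomial in $n$. Section II contains estimates for the blocks of the program. Section III bounds its value from above, and Section IV from below.

### A. The two programs

Words are subsets of $\{1,\dots,n\}$. Let $M^t_{i,j}$ be the $0,1$ matrix whose $(Y,Z)$ entry is 1 exactly when $|Y|=i$, $|Z|=j$, and $|Y\cap Z|=t$. Take a variable $x^t_{i,j}$ for each nonzero $M^t_{i,j}$, and put

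$$R:=\sum_{i,j,t}x^t_{i,j}M^t_{i,j},\qquad \Phi:=\sum_{i,j,t}x^0_{i+j-2t,0}M^t_{i,j}.\tag{1}$$

Then $S(n,d)$ is the maximum of $\sum_i\binom ni x^0_{i,0}$ under the following conditions, which are (19) and (20) of [11]:

(2)

- (i) $R$ and $\Phi-R$ are positive semidefinite;
- (ii) $x^0_{0,0}=1$, and $x^t_{i,j}$ depends only on the multiset $\{i,j,i+j-2t\}$ and is 0 if this meets $\{1,\dots,d-1\}$;
- (iii) $x^t_{i,j}\le x^0_{i,0}$ and $x^0_{i,0}+x^0_{j,0}\le1+x^t_{i,j}$;
- (iv) $x^t_{i,j}\ge0$.

The Delsarte bound $D(n,d)$ has the same objective. It keeps only the variables $x^0_{i,0}$, subject to (ii), (iv), and $\Phi\succeq0$. We have $A\le S\le D$, and all three are nonincreasing in $d$.

### B. Their values

Let $H_k$ be the monic Hermite polynomials, given by $H_0=1$, $H_1=s$, and $H_{k+1}=sH_k-kH_{k-1}$. Let $h_k$ be the largest zero of $H_k$.

Throughout, $n\to\infty$ and $d=d(n)$. The integer $k\ge1$ and the number $\varepsilon\in(0,1)$ are fixed, and implied constants may depend on them. Put

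$$\lambda:=\frac{n-2d}{\sqrt n},\qquad \delta:=(\lambda-h_k)\sqrt n,\qquad \delta':=(h_{k+1}-\lambda)\sqrt n.\tag{3}$$

For $h_k<\lambda<h_{k+1}$, define

$$u:=-\frac{H_{k+1}(\lambda)}{H_k(\lambda)}>0,\qquad L:=\frac{n^{k+1/2}}{k!\,u}.\tag{4}$$

This is the leading term of Levenshtein's bound. We will see that $D(n,d)\sim L$ whenever

$$\delta\to\infty\quad\text{and}\quad\delta'\to\infty.\tag{5}$$

Since $H_k'=kH_{k-1}$, the behaviour at the two ends of the interval is

$$L\sim\frac{\delta\, n^k}{k!}\ \text{ if }\delta=o(\sqrt n),\qquad L\sim\frac{n^{k+1}}{(k+1)!\,\delta'}\ \text{ if }\delta'=o(\sqrt n).\tag{6}$$

Define the window lengths

$$w_1:=n^{1/3},\qquad w_k:=\frac{n^{1/4}}{\sqrt{h_k-h_{\lceil k/2\rceil}}}\quad(k\ge2).\tag{7}$$

Our main result, Theorem 2 at the end of Section IV, consists of two statements:

$$\text{if }\ \delta\ge(1+\varepsilon)w_k\ \text{ and }\ \delta'\to\infty,\ \text{ then }\ S(n,d)\sim D(n,d)\sim L;\tag{8}$$

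$$\text{if }\ -1/\varepsilon\le\delta\le(1-\varepsilon)w_k,\ \text{ then }\ S(n,d)=\Theta(n^k).\tag{9}$$

| $k$ | start $h_k\sqrt n$ | length $w_k$ | order of $S$ in the window | order of $S$ just after it |
|---|---|---|---|---|
| 1 | $0$ | $n^{1/3}$ | $n$ | $n^{4/3}$ |
| 2 | $\sqrt n$ | $n^{1/4}$ | $n^2$ | $n^{9/4}$ |
| 3 | $1.732\sqrt n$ | $1.169\,n^{1/4}$ | $n^3$ | $n^{13/4}$ |
| 4 | $2.334\sqrt n$ | $0.866\,n^{1/4}$ | $n^4$ | $n^{17/4}$ |
| 5 | $2.857\sqrt n$ | $0.943\,n^{1/4}$ | $n^5$ | $n^{21/4}$ |

TABLE I. THE FIRST FIVE WINDOWS FOR $n-2d$

As $\delta$ moves from $(1-\varepsilon)w_k$ to $(1+\varepsilon)w_k$, the Delsarte bound hardly changes, while $S$ is multiplied by a factor of order $w_k$. We do not determine the constant in (9), nor the behaviour when $\delta\sim w_k$.

There are three consequences.

First, for fixed $C>0$, the maximum of $D/S$ over $0\le n-2d\le C\sqrt n$ is $\Theta(n^{1/3})$. Indeed, every sequence in this range has a subsequence on which, for some $k$, either (8) applies or $-O(1)\le\delta\le2w_k$. In the second case monotonicity gives $S=\Omega(n^k)$ and $D=O(w_kn^k)$. The order $n^{1/3}$ is attained for $k=1$ and $\delta\sim w_1/2$.

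Second, $A(n,d)=O(n^k)$ under the hypothesis of (9). For $k=2$, $\delta\ge0$, and $n$ a power of 4, Kerdock codes [9] show that this order is correct. For $k=1$, Sidel'nikov's codes [12] have $n-2d\sim n^{1/3}$ and about $n^{4/3}$ words. So at their lengths $A(n,d)$ jumps at the same place as $S(n,d)$.

Third, the proof shows which constraint causes the gain. Suppose that (2)(iv) is imposed only on the $x^0_{i,0}$. Then the value of the program is asymptotic to $L$ whenever $\delta\ge n^\varepsilon$ and $\delta'\to\infty$, also inside the windows (Section IV-B).

Our results are asymptotic, but they agree with Table I of [11]. The four largest ratios $D/S$ there occur at $(n,d)=(25,8)$, $(26,10)$, $(25,10)$, and $(22,10)$. These lie in the windows with $k=3,2,2,1$ respectively.

### C. Earlier work

The linear program is due to Delsarte [3]. The upper bound $L$ and the associated quadrature rule come from Levenshtein [7]; the case $k=1$, $\delta=o(\sqrt n)$ is McEliece's bound [9, Ch. 17]. We claim no novelty for $D\sim L$, but include a proof. Conlon, Fox, Pham, and Zhao [2] review the bounds on $A(n,d)$ in our range. For $d$ proportional to $n$, Salmon [10] has determined the exponential rate of $D$.

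The first window is known as a property of codes. Tietäväinen [13] and Krasikov and Litsyn [6] combined linear programming with Plotkin–Johnson arguments for $n-2d<n^{1/3}$. Balla [1] proved $A(n,d)\le(2+o(1))n$ for $n-2d=o(n^{1/3})$. Section III follows their plan of limiting the number of distant code words, and the first half of Proposition 4 adapts Lemma 7 of [1].

These works do not bound $S$ from below. For spherical two-distance sets, three-point programs have been treated analytically; see Liao and Yu [8]. We know of no earlier result like (8). Our formula (23) is suggested by the intersection numbers of the association scheme that a code with $k+1$ distances and strength $2k$ would carry [3]. No such code is needed.

## II. THE BLOCKS OF THE PROGRAM

Put $s(Y):=(n-2|Y|)/\sqrt n$. The *type* of a pair $(Y,Z)$ is $(a,b,c):=(s(Y),s(Z),s(Y\triangle Z))$. Let $T(a,b,c)$ be the sum of $R_{Y,Z}$ over the pairs of this type, and let $A_a:=T(a,a,\sqrt n)$.

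The number of pairs of a type is symmetric in $a,b,c$. So (2)(ii) says that $A_{\sqrt n}=1$, that $T$ is symmetric, and that $T$ vanishes if an argument lies strictly between $\lambda$ and $\sqrt n$. The objective is $\sum_aA_a$.

Let $P_r$ be the monic Krawtchouk polynomials, orthogonal for the distribution of $s(Y)$ with $Y$ uniform. They satisfy

$$P_{r+1}=sP_r-r\bigl(1-\tfrac{r-1}n\bigr)P_{r-1},\qquad P_r(\sqrt n)^2=\tbinom nr\|P_r\|^2.\tag{10}$$

For fixed $r$ we have $P_r=H_r+O(1/n)$ coefficientwise, $\|P_r\|^2\to r!$, and $P_r(\sqrt n)\sim n^{r/2}$. A product $P_rP_{r'}$ with $r+r'\le n$ is a nonnegative combination of the $P_m$ with $|r-r'|\le m\le r+r'$. The product $H_rH_{r'}$ is a positive combination of $H_{|r-r'|},H_{|r-r'|+2},\dots,H_{r+r'}$.

The eigenvalues of $\Phi$ are [3]

$$\sum_aA_a\,P_r(a)/P_r(\sqrt n)\qquad(r=0,\dots,n).\tag{11}$$

So if $\Phi\succeq0$ and $f=\sum_rf_rP_r$ with $f_r\ge0$ for $r\ge1$, then

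$$\sum_aA_af(a)\ge f_0\sum_aA_a.\tag{12}$$

Now take $Y,Z$ independent and uniform subject to $s(Y)=a$ and $s(Z)=b$. Let $\pi_{ab}$ be the distribution of $s(Y\triangle Z)$. For a measure $\pi$, we write $\pi(f)$ for the integral of $f$. Since $P_r(s(Y))/P_r(\sqrt n)$ is the average of $(-1)^{|X\cap Y|}$ over $|X|=r$,

$$\theta_r(a,b):=\pi_{ab}(P_r)=P_r(a)P_r(b)/P_r(\sqrt n).\tag{13}$$

Let $0\le\ell\le n/2$ and $|a|,|b|\le(n-2\ell)/\sqrt n$. Let $q^{ab}_\ell$ be the monic orthogonal polynomial of degree $\ell$ for $\pi_{ab}$. These are Hahn polynomials. Their recurrence [5, Sect. 9.5] reads $q_{\ell+1}=(c-\beta_\ell)q_\ell-\alpha_\ell q_{\ell-1}$, where, with $n_\ell:=n+2-2\ell$,

$$\beta_\ell=\frac{ab\sqrt n\,(n+2)}{n_\ell(n_\ell-2)},\qquad \alpha_\ell=\frac{\ell(n+2-\ell)(n_\ell^2-na^2)(n_\ell^2-nb^2)}{n\,n_\ell^2(n_\ell^2-1)}.\tag{14}$$

We use the block-diagonalisation of [11, Theorem 1] in its Hahn polynomial form (Dunkl [4], Vallentin [14]). After positive diagonal scalings it says that $R\succeq0$ if and only if, for every $\ell$,

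$$Z_\ell:=\Bigl(\sum_cT(a,b,c)\,q^{ab}_\ell(c)\Bigr)_{a,b}\succeq0.\tag{15}$$

The $\ell$th block has multiplicity $m_\ell:=\binom n\ell-\binom n{\ell-1}$. With $e_\ell(a):=q^{aa}_\ell(\sqrt n)>0$, the orthogonality relations give

$$m_\ell\|q^{ab}_\ell\|^2=m_\ell\,\alpha_1\cdots\alpha_\ell=e_\ell(a)e_\ell(b).\tag{16}$$

In particular, $e_\ell(a)\sim n^{\ell/2}$ for fixed $\ell$ and $a=o(\sqrt n)$.

The row of $Z_0$ indexed by $\sqrt n$ is $(A_a)_a$, with diagonal entry 1. So $Z_0\succeq0$ implies, for every real function $f$,

$$\sum_{a,b,c}T(a,b,c)f(a)f(b)\ge\Bigl(\sum_aA_af(a)\Bigr)^2.\tag{17}$$

**Proposition 1:** Fix $\ell$, and put $\omega:=(1+|a|)(1+|b|)/\sqrt n$.

(i) We have $q_\ell^{ab}=\sum_{r\le\ell}\gamma_rP_r$, with $\gamma_\ell=1$ and $\gamma_r=O(\omega^{\ell-r})$.

(ii) If $a,b=O(n^{1/4})$, the coefficients of $q^{ab}_\ell(c)-H_\ell(c-ab/\sqrt n)$ tend to 0 uniformly.

*Proof:* Under the hypothesis of (ii), (14) gives $\beta_r=ab/\sqrt n+o(1)$ and $\alpha_r=r+o(1)$ for $r\le\ell$. This proves (ii).

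In general $\beta_r=O(\omega)$ and $\alpha_r=O(1)$, so $\gamma_r=O((1+\omega)^{\ell-r})$. It therefore suffices to prove (i) for $\omega$ below a small constant.

By (13), $\theta_m=O(\omega^m)$. Expanding products gives $\pi_{ab}(P_rP_{r'})=O(\omega^{|r-r'|})$ and $\pi_{ab}(P_r^2)\ge\frac12$. Put $g_r:=|\gamma_r|\omega^{r-\ell}$ and $G:=\max_rg_r$. For $r<\ell$, the equation $\pi_{ab}(P_rq_\ell^{ab})=0$ yields
$$g_r\le C\Bigl(\sum_{r'>r}g_{r'}+\omega^2G\Bigr).$$
Downward induction from $g_\ell=1$ gives $G\le C'(1+\omega^2G)$. Hence $G\le2C'$ for small $\omega$. ∎

The next estimate will dispose of all but boundedly many blocks.

**Proposition 2:** Fix $\ell_0\ge1$, and let $1\le V=o(\sqrt n)$. Uniformly over types with $|a|,|b|,|c|\le V$ and over the admissible $\ell\ge\ell_0$,
$$\frac{q^{ab}_\ell(c)}{\sqrt{e_\ell(a)e_\ell(b)}}=O\bigl((V/\sqrt n)^{\ell_0}\bigr).$$
The same bound holds for $P_\ell(c)/P_\ell(\sqrt n)$ if $c=s(Y)$, $|c|\le V$, and $\ell_0\le\ell\le n/2$.

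*Proof:* Call the quotient $Q$. For $\ell\le n/4$, (14) gives $\alpha_\ell=\Theta(\ell)$ and $\beta_\ell=O(V)$. By induction, $|q_\ell^{ab}(c)|\le(C(V+\sqrt\ell))^\ell$. By (16), $e_\ell(a)e_\ell(b)\ge(n/C)^\ell$. So
$$|Q|\le\bigl(C'(V+\sqrt\ell)/\sqrt n\bigr)^\ell.$$
For a small constant $\kappa>0$ and $\ell\le\kappa n$, the base is at most $\frac12$. It is also at most $2C'V\sqrt{\ell/n}$. Hence $|Q|\le(2C'V\sqrt{\ell/n})^{\ell_0}2^{\ell_0-\ell}$, as required.

For $\ell>\kappa n$, (16) gives $\pi_{ab}(\{c\})Q^2\le1/m_\ell$. Here $\pi_{ab}(\{c\})=e^{-o(n)}$ by Stirling's formula, and $m_\ell\ge\binom n\ell/(n+1)$. So $Q$ is exponentially small.

The proof for $P_\ell$ is the same, with (10) in place of (14) and (16). ∎

## III. INSIDE THE WINDOWS

In this section $\delta\le(1-\varepsilon)w_k$. So $\lambda\le\lambda_*:=h_k+(1-\varepsilon)w_k/\sqrt n$. Take any solution of (2), let $N$ be its value, and put
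$$U_0:=(1+\varepsilon)\sqrt n/w_k.$$

We use the polynomials $F_m:=H_m/(s-h_m)$. By the Christoffel–Darboux formula,
$$F_m=\frac{(m-1)!}{H_{m-1}(h_m)}\sum_{r<m}\frac{H_r(h_m)}{r!}H_r.$$
All these coefficients are positive. The Gaussian mean of $F_m^2$ is $(m-1)!\,F_m(h_m)/H_{m-1}(h_m)=m!$.

The Delsarte inequalities force a large solution to contain many distant pairs:

**Proposition 3:** $N=O\bigl(n^k+\sum_{a<-U_0}A_aa^{2k}\bigr)$.

*Proof:* Let $h=h_k+O(1/n)$ be the largest zero of $P_k$. Put $F:=P_k/(s-h)$, $\zeta:=\lambda_*-h$, and
$$g:=(\lambda_*-s)F^2=\zeta F^2-P_kF.$$
Then $g\ge0$ on $s\le\lambda_*$, and $-g$ tends to $H_kF_k$ coefficientwise.

The polynomial $H_kF_k$ is a positive combination of all of $H_1,\dots,H_{2k-1}$. Hence $(s+1)H_kF_k$ is a positive combination of all of $H_0,\dots,H_{2k}$. So for large $n$, (12) applies to $-g$ and to $-(s+1)g$. Their coefficients of $P_0$ are $-(k!+o(1))\zeta$ and $k!+o(1)$ respectively. Separating the term $a=\sqrt n$, we obtain

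$$\sum_{a\le\lambda_*}A_ag(a)\le(k!+o(1))\zeta N+O(n^{k-1/2}),\tag{18}$$

$$\sum_{a\le\lambda_*}A_a(-a-1)g(a)\ge(k!+o(1))N-O(n^k).\tag{19}$$

Subtract $U_0$ times (18) from (19). As $U_0\zeta\to1-\varepsilon^2$, the right side becomes $(\varepsilon^2k!+o(1))N-O(n^k)$. On the left, only terms with $a<-U_0$ can be positive, and these are $O(A_aa^{2k})$. ∎

The triples limit the number of distant pairs:

**Proposition 4:** $\sum_{a<-U_0}A_aa^{2k}=O(n^k)$.

*Proof:* Let $U_1$ be the larger of $U_0$ and $((1+\varepsilon)\lambda_*\sqrt n)^{1/2}$.

First consider $a,b<-U_1$, and put $M:=\sum_{a<-U_1}A_aa^2$. We have $q_1^{ab}(c)=c-ab/\sqrt n$. This vanishes on types with $a=-\sqrt n$, so that index may be added to $Z_1$. If $c\ne\sqrt n$ and $T(a,b,c)\ne0$, then $c\le\lambda_*\le ab/((1+\varepsilon)\sqrt n)$.

Apply $Z_1\succeq0$ to the vector with entries $a$ for $a<-U_1$ and 0 elsewhere. With (2)(iv) and (17), this gives
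$$0\le\sqrt n\,M-\frac{\varepsilon}{(1+\varepsilon)\sqrt n}\sum_{a,b<-U_1}\sum_cT(a,b,c)a^2b^2\le\sqrt n\,M-\frac{\varepsilon M^2}{(1+\varepsilon)\sqrt n}.$$
So $M=O(n)$, and these $a$ contribute at most $n^{k-1}M=O(n^k)$. If $k=1$, then $U_1=U_0$ and we are done.

Now let $k\ge2$ and $m:=\lceil k/2\rceil$. Consider $a,b\in[-U_1,-U_0)$, and let $M'$ be the sum of the $A_a$ in this range. Here $a,b=O(n^{1/4})$ and
$$ab/\sqrt n\ge(1+\varepsilon)^2(h_k-h_m).$$
So there is a constant $t<h_m$ such that, for large $n$, we have $c-ab/\sqrt n\le t$ for all $c\le\lambda_*$. Put
$$f:=(s-t)F_m^2-\tfrac12(h_m-t)=H_mF_m+(h_m-t)\bigl(F_m^2-\tfrac12\bigr).$$
Then $f=\sum_{\ell<2m}f_\ell H_\ell$ with all $f_\ell\ge0$ and $f_0>0$. Also $f(s)\le-\kappa(1+|s|)^{2m-1}$ on $s\le t$, for some constant $\kappa>0$. By Proposition 1(ii), $\sum_\ell f_\ell q_\ell^{ab}(c)\le0$ for all $c\le\lambda_*$ and large $n$.

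Sum the entries of $\sum_\ell f_\ell Z_\ell$ over our range of $a,b$. By (15) and (17), the result is at least $f_0M'^2$. By (2)(iv), only the terms with $c=\sqrt n$ contribute positively, and they add up to $O(M'n^{m-1/2})$. Hence $M'=O(n^{m-1/2})=O(n^{k/2})$. Since $a^{2k}=O(n^{k/2})$ in this range, the proposition follows. ∎

Together these give:

**Theorem 1:** If $\delta\le(1-\varepsilon)w_k$, then $S(n,d)=O(n^k)$.

## IV. OUTSIDE THE WINDOWS

In this section we assume (5). We also admit $k=0$, in which case we assume instead that $\lambda\to0$ and $\delta'\to\infty$, and keep the definitions (4). Put $v:=1+u$. By (4) and (6),

$$\frac{v^2}{u\sqrt n}\to0.\tag{20}$$

It suffices to prove our estimates along a subsequence of any given sequence. So we may assume that $u$ converges in $[0,\infty]$.

### A. The pairs

The polynomial $H_{k+1}+uH_k$ has $k+1$ real zeros, which interlace those of $H_k$. The largest is $\lambda$. Consider the interpolatory quadrature rule for the standard Gaussian measure with these nodes. It is the Gauss–Radau rule, which has positive weights and is exact up to degree $2k$.

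The rule assigns the value 0 to $(H_{k+1}+uH_k)H_k$, whose Gaussian mean is $k!\,u$. Hence it assigns the value $-k!\,u$ to $H_{2k+1}$.

We need to perturb the moments of degree $0,\dots,2k$ of this rule, keeping the node $\lambda$ fixed.

*If $u$ is bounded*, the nodes have distinct limits and the weights have positive limits. Take the $k+1$ weights and the $k$ lower nodes as coordinates. The Jacobian of the moments is nonsingular in the limit. Indeed, a polynomial of degree at most $2k$ with $k$ double zeros and one further zero must vanish.

*If $u\to\infty$*, the upper $k$ nodes tend to the zeros of $H_k$. The last node is $-U$ with $U\sim u$, as the nodes add up to $-u$. Its weight $p$ satisfies $pU^{2k}=O(1)$, so the other weights tend to the positive weights of the $k$-point Gauss rule. Integrating $H_k^2$ then gives $pU^{2k}\to k!$.

In this case take as coordinates the other $k$ weights, the $k-1$ middle nodes, $pU^{2k}$, and $1/U$. The moments are polynomials in these coordinates, and the Jacobian is again nonsingular in the limit. Indeed, a polynomial annihilated by it has $k-1$ double zeros and one further zero, and its coefficients of degree $2k$ and $2k-1$ vanish.

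In both cases, by the inverse function theorem, any change of size $\xi=o(1)$ in the moments is realised by a change of size $O(\xi)$ in the coordinates.

The first case, applied to a fixed rule with largest node slightly above $h_m$, also gives:

(21) If $m\ge1$ and $t>h_m$, there is a finitely supported positive measure $\nu$ on $(-\infty,t)$ with $\nu(H_\ell)>0$ for $\ell=0,\dots,2m$.

Fix a finite set $E$ of at least $2k+1$ reals, smaller than $\lim\lambda$ and different from the limits of the nodes. By (20), we can choose $\xi$ with $\xi\sqrt n\to\infty$ and $\xi=o(u/v^2)$.

**Proposition 5:** For large $n$ there is a probability measure $\mu$, supported on values $s(Y)$ with $|Y|$ even and at least $d$, with the following properties.

(i) $\mu(P_r)=0$ for $1\le r\le2k$, and $\mu(P_{2k+1})\sim-k!\,u$.

(ii) The support has one point tending to each element of $E$, with mass asymptotic to $\xi$. It has one point tending to each finite limit of a node, with mass bounded away from 0. If $u\to\infty$, it has one more point $z=-U$, with $U\sim u$ and mass $p\sim k!\,U^{-2k}$. It has no other points.

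*Proof:* Put mass $\xi$ on each element of $E$, and perturb the quadrature rule so that the total again has the Gaussian moments up to degree $2k$. If $u\to\infty$, then $1/U$ changes by $O(\xi)=o(1/u)$.

Round every point down to the nearest $s(Y)$ with $|Y|$ even. The moments up to degree $2k$ now differ by $O(n^{-1/2})$ from those of $s(Y)$ with $Y$ uniform. Remove this difference by changing the masses at $2k+1$ of the points coming from $E$. The Vandermonde matrix concerned has a bounded inverse, so the changes are $O(n^{-1/2})=o(\xi)$.

If $u$ is bounded, then $\mu(P_{2k+1})=-k!\,u+O(\xi)$. Otherwise $\mu(P_{2k+1})=-pU^{2k+1}+O(1)$. ∎

The support of $\mu$ lies within $O(v)$ of 0, and its $2k$th moment is bounded. So for fixed $m$,

$$\mu\bigl((1+|s|)^m\bigr)=O\bigl(v^{\max\{0,\,m-2k\}}\bigr).\tag{22}$$

Fix $\eta\in(0,1)$ and put $N:=(1-\eta)L$. Set $A_{\sqrt n}:=1$, and $A_a:=N\mu(a)$ for all other $a$, where $\mu(a)$ is the mass at $a$. The objective value is $N+1$.

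**Proposition 6:** For large $n$, we have $\Phi\succeq\frac\eta2I$. If $k\ge1$, then $D(n,d)\sim L$.

*Proof:* Since all distances are even, the eigenvalues (11) for $r$ and $n-r$ agree. They equal $N+1$ for $r=0$, and 1 for $1\le r\le2k$. For $r=2k+1$ the eigenvalue is $\eta+o(1)$.

For $2k+2\le r\le n/2$, apply Proposition 2 at each point $c$ of the support, with $V=1+|c|$ and $\ell_0=2k+2$. By (22) and (20), the eigenvalue is $1+O(Nv^2n^{-k-1})=1+o(1)$. This proves the first claim. As $\eta$ is arbitrary, $D\ge(1-o(1))L$.

For the converse we use Levenshtein's polynomial. By (5), $\bar u:=-P_{k+1}(\lambda)/P_k(\lambda)\sim u$, and $P_r(\lambda)>0$ for $r\le k$. Put $G:=P_{k+1}+\bar uP_k$. By the Christoffel–Darboux formula, $G/(s-\lambda)$ is a positive combination of $P_0,\dots,P_k$. So (12) applies to $f:=G^2/(s-\lambda)$, which is nonpositive on $s\le\lambda$. Here $f_0=\bar u\|P_k\|^2$ and $f(\sqrt n)\sim n^{k+1/2}$. Hence $D\le f(\sqrt n)/f_0\sim L$. ∎

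### B. The triples

From now on assume also that $u=O(n^{1/2-\varepsilon'})$ for some constant $\varepsilon'>0$. It remains to choose $T$ on triples from the support of $\mu$. Each such triple is a type, since the three distances are even and equal to $n/2+o(n)$. The values of $T$ with an argument $\sqrt n$ are determined by the $A_a$. All other values are set to 0.

For $\ell\ge1$, let $W_\ell$ be $N^{-2}Z_\ell$, restricted to the support of $\mu$. On the same index set, let $W_0:=N^{-2}(Z_0(a,b)-A_aA_b)_{a,b}$. This is a multiple of a Schur complement of $Z_0$. So for each $\ell$, we have $Z_\ell\succeq0$ if and only if $W_\ell\succeq0$.

**Proposition 7:** Let $T$ be symmetric, with $|T|\le n^{O(1)}$. Suppose that for each fixed $\ell$ we have $W_\ell\succeq0$ for large $n$. Then (2)(i)–(iii) hold for large $n$.

*Proof:* On the support of $\mu$, which has bounded size, we have $A_a\ge n^{-O(1)}$. For $\ell\ge\ell_0\ge1$, divide the $(a,b)$ entry of $Z_\ell$ by $\sqrt{e_\ell(a)e_\ell(b)}$. By Proposition 2, the result is $\operatorname{diag}(A_a)$ plus a matrix with entries of absolute value at most $n^{O(1)-\varepsilon'\ell_0}$. For a large constant $\ell_0$, this is positive semidefinite. So $R\succeq0$.

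The row and column of $\Phi-R$ indexed by $\emptyset$ vanish. After deleting this index, the absolute row sums of $R$ are at most $2^{-n+o(n)}$. So $\Phi-R\succeq0$ by Proposition 6.

Condition (ii) holds by construction. The nonzero $x^0_{i,0}$ with $i\ne0$ are $2^{-n+o(n)}$. If $i$, $j$, and $i+j-2t$ are all nonzero, then $|x^t_{i,j}|\le4^{-n+o(n)}$, and $x^t_{i,j}=0$ whenever $x^0_{i,0}=0$. This gives (iii) for these variables. For the others, (iii) follows from (ii) and $0\le x^0_{i,0}\le1$. ∎

Our basic choice is

$$T(a,b,c):=N^2\mu(a)\mu(b)\mu(c)K(a,b,c),\qquad K(a,b,c):=\sum_{m=0}^k\frac{P_m(a)P_m(b)P_m(c)}{\|P_m\|^2P_m(\sqrt n)}.\tag{23}$$

Put
$$\rho_\ell:=\frac{n^{\ell/2}}N=\frac{k!\,u}{1-\eta}\,n^{(\ell-2k-1)/2}.$$

**Proposition 8:** With the choice (23), for each fixed $\ell$ and large $n$,

$$W_\ell\succeq\tfrac\eta2\,\rho_\ell\operatorname{diag}(\mu).\tag{24}$$

*Proof:* Since $\sum_c\mu(c)K(a,b,c)=1$, we have $W_0=\rho_0\operatorname{diag}(\mu)$.

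Let $\ell\ge1$. The terms with $c=\sqrt n$ contribute $(1+o(1))\rho_\ell\operatorname{diag}(\mu)$ to $W_\ell$. The others contribute $\mu(a)\mu(b)J(a,b)$, where
$$J(a,b):=\sum_c\mu(c)K(a,b,c)q^{ab}_\ell(c).$$
It suffices to show that $J$, as an integral operator on $L^2(\mu)$, has norm at most $(1-\eta+o(1))\rho_\ell$.

Expand $q_\ell^{ab}$ as in Proposition 1(i). Since $\sum_r\gamma_r\theta_r=\pi_{ab}(q^{ab}_\ell)=0$,
$$J=\sum_{r\le\ell}\gamma_r\Bigl(\sum_{m\le k}\theta_m\frac{\mu(P_mP_r)}{\|P_m\|^2}-\theta_r\Bigr).$$
By Proposition 5(i), the bracket vanishes for $r\le k$. So $J=0$ if $\ell\le k$.

Let $r>k\ge m$. Then $\mu(P_mP_r)$ is 0 if $m+r\le2k$, and it equals $\mu(P_{2k+1})$ if $m+r=2k+1$. Whenever $m+r>2k$, it is $O(v^{m+r-2k})$ by (22).

If $k<\ell\le2k+1$, there is one term with $r=\ell$ and $m+r=2k+1$, namely
$$\frac{\mu(P_{2k+1})}{P_m(\sqrt n)}\cdot\frac{P_m(a)P_m(b)}{\|P_m\|^2}.$$
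As $\mu(P_m^2)=\|P_m\|^2$, its norm is $(1+o(1))k!\,u\,n^{-m/2}=(1-\eta+o(1))\rho_\ell$.

We bound the remaining terms in the Hilbert–Schmidt norm. By (22), the kernel $\omega^j$ has norm $O(n^{-j/2}v^{2\max\{0,\,j-k\}})$.

A term with indices $m,r$ is $O(\omega^{m+\ell-r}v^{m+r-2k})$. As $m\le k$, its norm is
$$O\bigl(v\,n^{(\ell-2k-1)/2}(v/\sqrt n)^e\bigr),\qquad e:=(m+r-2k-1)+2(\ell-r)\ge1.$$
A term $\gamma_r\theta_r$ with $r>k$ is $O(\omega^\ell)$. It satisfies the same bound with $e:=2\ell-2k-1\ge1$. By (20), all these norms are $o(\rho_\ell)$. ∎

So (23) satisfies every constraint of the program, except possibly (2)(iv) on triples of nonzero distances. If $\delta\ge n^\varepsilon$, then $u=O(1+n^{1/2-\varepsilon})$, so this subsection applies. With Proposition 6, this proves the third consequence stated in Section I-B.

### C. The signs

The length of the window enters only here.

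**Proposition 9:** If $u$ is bounded or $\delta\ge(1+\varepsilon)w_k$, then $S(n,d)\ge N$ for large $n$.

*Proof:* If at most one of $a,b,c$ is unbounded, then $K=1+O(v/\sqrt n)>0$. This settles the case of bounded $u$.

Let $u\to\infty$. Then $U\sim u\sim\sqrt n/\delta$, so $U=O(n^{1/4})$ and Section IV-B applies. Let $B$ be the support of $\mu$ without $z$. Put $\tau:=U^2/\sqrt n$ and $y:=U^3/\sqrt n$. We may assume that $\tau$ has a limit $\tau_0$, which does not depend on $E$. For $c\in B$,
$$K(z,z,c)=\sum_{m\le k}\frac{\tau^m}{m!}\bigl(H_m(c)+o(1)\bigr),\qquad K(z,z,z)=\sum_{m\le k}(1+o(1))\frac{(-y)^m}{m!}.$$
If $k$ is even, the second sum is positive. Indeed, the Taylor polynomial of $e^{-y}$ of even degree $k$ is at least a positive multiple of $(1+y)^k$ for $y\ge0$.

*Case $k=1$.* Here $\tau_0=0$ and $\limsup y<1$. So $K>0$ throughout.

*Case $k=2$.* Here $\tau_0<1$, and
$$K(z,z,c)=\tfrac12\bigl((1+\tau_0c)^2+1-\tau_0^2\bigr)+o(1)>0.$$

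*Case $k\ge3$.* Now $K$ can be negative, and we correct $T$. The hypothesis gives
$$h_k-\tau_0>h_{\lceil k/2\rceil}.$$
By (21), there are finitely supported positive measures $\nu$ and $\nu'$ on $(-\infty,h_k)$ with
$$\nu\bigl(H_\ell(s-\tau_0)\bigr)>0\quad(0\le\ell\le k),\qquad \nu'(H_\ell)>0\quad(0\le\ell\le k+1).$$
For $\nu'$ we take $m=k-1$ in (21), and use $2k-2\ge k+1$.

These inequalities survive small perturbations. So we may assume that the supports avoid the zeros of $H_k$, and choose $E$ to contain them. Adding small masses, we then make $\nu$ and $\nu'$ positive on all limits of points of $B$. We regard them as fixed positive vectors indexed by $B$.

For $b\in B$, let $\nu_b$ arise from $\nu'$ by adding one more small constant mass at $b$. The $\nu_b$ form a basis of $\mathbb R^B$. Put $\Psi:=\sum_b\nu_b\otimes\nu_b\otimes\nu_b$. By Proposition 1(ii), the matrix $\bigl(\sum_c\Psi(a,a',c)q^{aa'}_\ell(c)\bigr)_{a,a'\in B}$ tends to $\sum_b\nu_b(H_\ell)\nu_b\nu_b^{\mathsf T}$. This limit is positive definite for $\ell\le k+1$.

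Put $g:=p^2\tau^k$. Since $p=\Theta(U^{-2k})$,

$$g\,U^{2k}=\Theta(n^{-k/2}),\qquad \rho_{k+1}=\Theta(Un^{-k/2}),\qquad p\rho_\ell=\Theta\bigl(gUn^{(\ell-k-1)/2}\bigr).\tag{25}$$

As $\xi\sqrt n\to\infty$, we can choose $\sigma$ with $\rho_{k+1}=o(\sigma)$ and $\sigma=o(\xi\rho_{k+2})$. Add to $N^{-2}T$ three nonnegative terms:

- $C_1p^3y^k$ at $(z,z,z)$, where $C_1:=0$ if $k$ is even;
- $C_2\,g\,\nu(c)$ at $(z,z,c)$ and its permutations, for $c\in B$;
- $\sigma\Psi$ on $B^3$.

The value $K(z,z,z)$ is positive for small $y$, so it is always at least $-O(y^k)$. Likewise $K(z,z,c)\ge-O(\tau^k)$. Choose first $C_1$ (for odd $k$) and then $C_2$ to be large constants. Then the new $T$ is nonnegative.

By Proposition 7 and (24), it suffices to show that, for fixed $\ell$, the matrix $\frac\eta2\rho_\ell\operatorname{diag}(\mu)$ plus the change in $W_\ell$ is positive semidefinite. By Proposition 1(ii), the changes are as follows.

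- The first term adds $O(C_1gU^{\ell-k})$ to the $(z,z)$ entry. This is nonnegative for $\ell=k+1$: we have $q_\ell^{zz}(z)\sim(-U)^\ell$, and $C_1=0$ unless $k+1$ is even.
- The second adds $C_2g\bigl(\nu(H_\ell(s-\tau_0))+o(1)\bigr)$ to the $(z,z)$ entry, and $O(gU^\ell)$ to the entries $(z,c)$ and $(c,z)$ with $c\in B$.
- The third adds $O(\sigma)$ to the $B\times B$ part. For $\ell\le k+1$, this addition has least eigenvalue $\Omega(\sigma)$.

For $C_2$ large compared with $C_1$, (25) gives the following lower bounds, up to constant factors. Here $e:=\ell-k-1$. The last column is $(gU^\ell)^2$ divided by the product of the two bounds.

| range | $(z,z)$ entry | least eigenvalue on $B$ | quotient |
|---|---|---|---|
| $\ell\le k$ | $g$ | $\sigma$ | $O(n^{-k/2}/\sigma)$ |
| $\ell=k+1$ | $gU$ | $\sigma$ | $O(Un^{-k/2}/\sigma)$ |
| $\ell\ge k+2$ | $gUn^{e/2}$ | $\xi\rho_\ell$ | $O((U^2/n)^e/\xi)$ |

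The first two quotients tend to 0 by the choice of $\sigma$. The third is $O(1/(\xi\sqrt n))$, as $U^2=O(\sqrt n)$, so it also tends to 0. Hence the Schur complement of the $B\times B$ part is positive, and the matrix is positive semidefinite. ∎

We can now conclude.

**Theorem 2:** Fix $k\ge1$ and $\varepsilon\in(0,1)$, and let $n\to\infty$.

(i) If $\delta\ge(1+\varepsilon)w_k$ and $\delta'\to\infty$, then $S(n,d)\sim D(n,d)\sim L$.

(ii) If $-1/\varepsilon\le\delta\le(1-\varepsilon)w_k$, then $S(n,d)=\Theta(n^k)$.

*Proof:* Part (i) follows from Propositions 6 and 9, since $S\le D$ and $\eta$ is arbitrary. The upper bound in (ii) is Theorem 1.

For the lower bound, suppose that $S(n,d)=o(n^k)$ along a sequence with $\delta\ge-1/\varepsilon$. Choose $d'\ge d$ such that $t:=h_k\sqrt n-(n-2d')$ tends to infinity, so slowly that $t=o(\sqrt n)$ and $t\,S(n,d)=o(n^k)$. Apply Proposition 9 to $(n,d')$, with $k-1$ in place of $k$; here $u\to0$. By (6),
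$$S(n,d)\ge S(n,d')\ge(1-o(1))\frac{n^k}{k!\,t},$$
a contradiction. ∎

## REFERENCES

[1] I. Balla, "Small codes," arXiv:2305.19047.

[2] D. Conlon, J. Fox, H. T. Pham, and Y. Zhao, "Set-coloring Ramsey numbers and error-correcting codes near the zero-rate threshold," arXiv:2305.14132.

[3] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[4] C. F. Dunkl, "A Krawtchouk polynomial addition theorem and wreath products of symmetric groups," *Indiana Univ. Math. J.*, vol. 25, pp. 335–358, 1976.

[5] R. Koekoek, P. A. Lesky, and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

[6] I. Krasikov and S. Litsyn, "Linear programming bounds for codes of small size," *European J. Combin.*, vol. 18, pp. 647–654, 1997.

[7] V. I. Levenshtein, "Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces," *IEEE Trans. Inf. Theory*, vol. 41, pp. 1303–1321, 1995.

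[8] Z.-Q. Liao and W.-H. Yu, "Nonexistence of strongly regular graphs via multipoint spherical semidefinite bounds," arXiv:2609.37901.

[9] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[10] A. Salmon, "The rate of the Delsarte bound for binary codes and spheres," arXiv:2610.21263.

[11] A. Schrijver, "New code upper bounds from the Terwilliger algebra and semidefinite programming," *IEEE Trans. Inf. Theory*, vol. 51, pp. 2859–2866, 2005.

[12] V. M. Sidel'nikov, "On mutual correlation of sequences," *Dokl. Akad. Nauk SSSR*, vol. 196, pp. 531–534, 1971.

[13] A. Tietäväinen, "Bounds for binary codes just outside the Plotkin range," *Inform. and Control*, vol. 47, pp. 85–93, 1980.

[14] F. Vallentin, "Symmetry in semidefinite programs," *Linear Algebra Appl.*, vol. 430, pp. 360–369, 2009.
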